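\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\gph}{gph}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\mon}{mon}
\DeclareMathOperator{\proj}{proj}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{algorithm}{Algorithm}
\newtheorem{remark}{Remark}

\title{Finite termination of asymmetric inexact progressive decoupling
for semialgebraic linkage problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

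\begin{abstract}
The asymmetric inexact progressive decoupling algorithm of Buscaglia, Lotito and
Parente converges asymptotically, at a linear rate under subtransversality. We add
to it trial points computed from past subproblem outputs by polynomial
interpolation. For every solvable linkage problem with a semialgebraic maximally
monotone operator, the resulting method returns an \emph{exact} solution after
\emph{finitely many inexact} proximal steps. It needs no regularity condition, no
vanishing tolerance and no description of the operator. Under an error bound with
constant $L$, the number of steps is bounded independently of the coefficients of
the problem and of the errors. For a global error bound, and for fixed dimension,
degree and tolerance, a variant needs $O(\log L)$ steps, and this order is optimal.
Finite termination is impossible for real-analytic operators. The trial points are
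expensive in general. For affine stochastic variational inequalities we give a
simple rule that stops within $n+2$ scenario-wise steps from any point near a
solution, where $n$ is the dimension of the problem.
\end{abstract}

\section{Introduction}\label{sec:intro}

Many optimization and equilibrium models consist of simple blocks tied together by
linear constraints. Let $\HH$ be a Hilbert space of finite dimension $n$, let $\cS$
be a subspace, and let $T:\HH\rightrightarrows\HH$ be maximally monotone. The
\emph{linkage problem} is
\begin{equation}\label{linkage}
\text{find } x\in\cS \text{ and } w\in\cS^\bot \text{ such that } w\in T(x).
\end{equation}
Its solutions correspond to the zeros $z=x+w$ of Spingarn's partial inverse
$T^\#$ \cite{Spi83}. The proximal point algorithm \cite{Roc76}, applied to $T^\#$,
leads to progressive decoupling \cite{Roc19} and progressive hedging
\cite{RW91,RS19}. These methods access $T$ only through subproblems
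\begin{equation}\label{sub}
w_k+A(x_k-\hat x)\in T(\hat x),
\end{equation}
with $A$ a positive multiple of the identity, and such subproblems split along the
blocks of $T$.

Three lines of research on this scheme are relevant here. The first seeks
\emph{freedom in the subproblem}. Relative errors can be accepted if they are
followed by a projection onto a separating half-space \cite{SS99}. Projections of
this kind also underlie projective hedging \cite{EWW} and methods with nonsymmetric
or nonlinear kernels \cite{BC20,Gis21,MR26}. A variable-metric progressive hedging
method with lagged tolerances is given in \cite{ZYS26}. Our starting point is the
Asymmetric Inexact Progressive Decoupling Algorithm (AIPDA) of Buscaglia, Lotito
and Parente \cite{BLP26}, which allows nonsymmetric variable metrics, enlargements
and a fixed relative tolerance. By \cite[Theorem~1 and Corollary~2]{BLP26}, its
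iterates converge to a solution. Under some conditions on the parameters, the rate
is linear if $\gph T$ and $\cS\times\cS^\bot$ are subtransversal at the limit,
which is automatic for polyhedral $T$.

The second line seeks \emph{superlinear rates}. In \cite{BLP26} they require a
vanishing tolerance and proximal parameters $c_k\to\infty$, and the latter destroy
the decomposition. Quasi-Newton directions \cite{TP19} and bundles of generalized
gradients \cite{CD22} avoid large parameters. They rely on an error bound, together
with differentiability at the solution or access to generalized derivatives.

The third line concerns \emph{finite termination}. For proximal iterations it is
known under sharpness conditions \cite{Roc76,Luq84,Fer91}, and for systems of
linear inequalities with an interior solution \cite{Spi85}. For affine equations it
can be obtained by extrapolation, as in GMRES and Anderson acceleration
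\cite{SaS86,WN11}. A recent result of this type treats the Douglas--Rachford method
on affine subspaces \cite{CL26}. For linear complementarity problems there are
finite Newton-type methods, which use the problem data explicitly \cite{FK96}.

This article shows that finite termination can be obtained for all semialgebraic
operators from the proximal steps of AIPDA alone. Our \emph{Finite Asymmetric
Progressive Decoupling Algorithm} (FAPDA) keeps the steps and updates of AIPDA and
inserts trial points, computed from a model that interpolates earlier outputs. The
main result, Theorem~\ref{thm:main}, has three parts.
\begin{enumerate}
\item For any $T$, global convergence and the linear rate under subtransversality
are retained. The metrics need not preserve $\cS$, and the extra parameter
conditions of \cite[Corollary~2]{BLP26} are not needed.
\item If $T$ is semialgebraic, FAPDA stops at an exact solution after finitely many
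steps. Subtransversality is not assumed and solutions need not be unique.
\item Under an error bound, the number of steps is bounded in terms of the
dimension, the degree of $T$, the error bound constant and the parameters of the
method.
\end{enumerate}
The first part follows by familiar arguments (compare \cite{Gis21,MR26}). To our
knowledge the other two are new even for exact subproblems. They apply to all
polyhedral operators, and to variational inequalities with polynomial mappings and
second-order cone or semidefinite constraints. All our bounds count proximal steps
and assume exact real arithmetic. We do not claim that the trial points of FAPDA
can be computed efficiently.

Several ingredients have precedents. Describing sampled data by the polynomials
that vanish on it is the idea of generalized principal component analysis
\cite{VMS05}. Nested closures, and the counting of mistakes by their growth, occur
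in learning theory \cite{HSW90}. Safeguarding trial points by a convergent method
follows \cite{TP19,CD22}. The argument along curves in Lemma~\ref{lem:scales} is in
the spirit of \cite{BDL09}.

Section~\ref{sec:prelim} fixes the proximal steps and recalls some semialgebraic
geometry. Section~\ref{sec:algorithm} contains the algorithm and the main theorem,
Section~\ref{sec:svi} treats stochastic variational inequalities,
Section~\ref{sec:limits} gives lower bounds, and Section~\ref{sec:conclusions}
closes the paper.

\section{Preliminaries}\label{sec:prelim}

Write $P$ and $P^\bot$ for the orthogonal projections onto $\cS$ and $\cS^\bot$,
and $\|u\|_S^2=\ip{Su}{u}$ for $S$ symmetric positive definite. On $\HH^2$ we use
the product norm and the quadratic form $\pi(x,w)=\ip{x}{w}$. A subset of $\HH^2$
is monotone if $\pi(q-q')\ge0$ for all its points $q,q'$. The enlargement $T^\eps$
has as its graph the set of $q$ with $\pi(q-q')\ge-\eps$ for all $q'\in\gph T$.

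The linear involution $\Phi(x,w)=(Px+P^\bot w,\,Pw+P^\bot x)$ preserves both the
norm and $\pi$. It maps $\gph T$ onto $G:=\gph T^\#$, and it maps
$(x,w)\in\cS\times\cS^\bot$ to $(x+w,0)$. Hence $G$ is maximally monotone. We
identify the solution set of \eqref{linkage} with $Z:=\{z:(z,0)\in G\}$, which is
assumed nonempty throughout.

Fix $\gamma\in(0,\frac12]$. A \emph{step} at $z\in\HH$ is a triple $(y,v,\eps)$,
with $\eps\ge0$, such that
\begin{equation}\label{step}
v\in(T^\#)^\eps(y),\qquad \ip{v}{z-y}-\eps\ge\gamma r\|v\|,\qquad
\text{where } r:=\|(y-z,v)\|.
\end{equation}
We call $(y,v)$ its \emph{output} and $r$ its \emph{residual}. A \emph{probe} is a
step with $\eps=0$ and $\ip{v}{z-y}\ge\gamma r^2$. In the variables $x=Pz$,
$w=P^\bot z$ and $(\hat x,\hat w)=\Phi(y,v)$, a probe is a pair satisfying
\begin{equation}\label{probe}
\hat w\in T(\hat x),\qquad
\ip{x-\hat x}{\hat w-w}\ge\gamma\big(\|x-\hat x\|^2+\|\hat w-w\|^2\big).
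\end{equation}
Probes exist at every point, since the exact solution of \eqref{sub} with $A=I$
gives one. More generally, let $A$ be linear with $\ip{Au}{u}\ge\nu\|u\|^2$ and
$\|A\|\le\bar\nu$, where $\nu>0$, and let $\sigma\in[0,1)$. Any pair with
\begin{equation}\label{relerr}
\hat w\in T(\hat x),\qquad \|\hat w-w-A(x-\hat x)\|\le\sigma\nu\|x-\hat x\|
\end{equation}
satisfies \eqref{probe} with $\gamma=(1-\sigma)\nu/(1+4\bar\nu^2)$. Here $A$ need
not be symmetric or preserve $\cS$. Our upper bounds hold whichever admissible
output is returned at each call.

\begin{lemma}\label{lem:step}
For every step at $z$ we have $\eps\le r^2/2$ and $\dist((z,0),G)\le2r$. If $v=0$,
then $y\in Z$. Moreover,
\begin{equation}\label{cut}
\ip{v}{z-\bar z}\ge\ip{v}{z-y}-\eps\ge\gamma r\|v\|\qquad\text{for all }\bar z\in Z.
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{step}, $\eps\le\ip{v}{z-y}\le r^2/2$. Minty's theorem gives
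$(y',v')\in G$ with $y'+v'=y+v$. Then $-\eps\le\ip{y-y'}{v-v'}=-\|y-y'\|^2$, so
$(y,v)$ is within $\sqrt{2\eps}\le r$ of $G$. This proves the distance bound. If
$v=0$, then $\eps=0$ and $(y,0)\in G$. Finally, \eqref{cut} follows from
$\ip{v}{y-\bar z}\ge-\eps$.
\end{proof}

We shall also use the following implication, for $a,b\in\HH^2$ and $\beta\ge0$:
\begin{equation}\label{basic}
\pi(a)\le-\tfrac\gamma2\|a\|^2,\quad \|b\|\le\beta,\quad
\pi(a+b)\ge-\tfrac12\beta^2
\quad\Longrightarrow\quad \|a\|\le4\beta/\gamma .
\end{equation}
Indeed, $\pi(a+b)\le\pi(a)+\|a\|\|b\|+\frac12\|b\|^2$ gives
$\frac\gamma2\|a\|^2\le\|a\|\beta+\beta^2$, which fails if $\beta<\gamma\|a\|/4$.

We say that the \emph{error bound} holds on $U\subset\HH$ with constant $L\ge1$ if
\begin{equation}\label{eb}
\dist(z,Z)\le L\,\dist((z,0),G)\qquad\text{for all } z\in U.
\end{equation}
The sets $\gph T$ and $\cS\times\cS^\bot$ are \emph{subtransversal} at a common
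point $(x^*,w^*)$ if, near that point, the distance to their intersection is at
most a constant times the larger of the distances to the two sets. Restricting this
inequality to $\cS\times\cS^\bot$ and applying $\Phi$ gives \eqref{eb} near
$x^*+w^*$.

Suppose that $T$ is polyhedral, that is, $\gph T$ is a finite union of convex
polyhedra. Robinson's theorem \cite{Rob81} gives $\kappa,\eta>0$ such that
$\dist(y,Z)\le\kappa\|v\|$ whenever $(y,v)\in G$ and $\|v\|\le\eta$. Considering
separately the points with $\dist((z,0),G)\le\eta$ and the others, we obtain
\eqref{eb} on every bounded set.

A set is \emph{semialgebraic} if membership in it is determined by the signs (in
$\{-,0,+\}$) of finitely many polynomials. A mapping is semialgebraic if its graph
is. We say that $T$ has \emph{degree at most $d$} if $\gph T$ is determined in this
way by nonconstant polynomials whose degrees add up to at most $d$. The same is
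then true of $G$. We use the following standard facts; see
\cite[Chapters~2, 3, 6 and~7]{vdD98}.
\begin{itemize}
\item[(F1)] A set defined from semialgebraic sets by a first-order formula is
semialgebraic.
\item[(F2)] A semialgebraic set-valued mapping has a semialgebraic selection on its
domain.
\item[(F3)] Let $e(g,t)$ be a semialgebraic mapping of a vector parameter $g$ and a
real variable $t$. There is $m$ such that, for every $g$, the domain of
$e(g,\cdot)$ is a union of at most $m$ points and open intervals, and on each of
these intervals every coordinate of $e(g,\cdot)$ is $C^1$ and monotone.
\end{itemize}

\section{The FAPDA algorithm}\label{sec:algorithm}

We begin with the interpolation model. For a finite set $\cD\subset\HH^2$ and
$\ell\ge1$, let $V_\ell(\cD)$ be the set of common zeros of the polynomials of
degree at most $\ell$ that vanish on $\cD$. Thus $V_1(\cD)$ is the affine hull of
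$\cD$, and $V_\ell(\emptyset)=\emptyset$. Even when $\cD\subset G$, this set may
have branches that are far from monotone. We discard them by putting
\[
\mon V=\{q\in V:\ V\cap U\text{ is monotone for some ball $U$ centered at }q\}.
\]
Data points lost in this way are interpolated again. Define
\begin{equation}\label{layers}
\cD^0=\cD,\qquad \cD^{j+1}=\cD^j\setminus\mon V_\ell(\cD^j),\qquad
\cG_\ell(\cD)=\bigcup_{j=0}^{\ell}\mon V_\ell(\cD^j).
\end{equation}
The \emph{model} $\cG(\cD)$ is $\cG_\ell(\cD)$ for the least $\ell$ such that
$\cD\subset\cG_\ell(\cD)$. Such an $\ell$ exists. Indeed, for $\ell\ge|\cD|$,
products of affine functions show that $V_\ell(\cD)=\cD$, and $\mon\cD=\cD$.

The output of a probe at $z$ with $v\neq0$ lies in the open cone
\[
\cK(z)=\big\{q\in\HH^2:\ \pi(q-(z,0))<-\tfrac\gamma2\|q-(z,0)\|^2\big\}.
\]
The method takes a probe where the largest residual predicted by the model is
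smallest. We write $(y_k,v_k,\eps_k)$ for the step attached to the iterate $z_k$,
$q_k$ for its output and $r_k$ for its residual. We set $\Lambda_k=k+1$.

\begin{algorithm}[FAPDA]\label{alg:main}
Whenever a step or probe has $v=0$, STOP and return $(Py,P^\bot y)$.
\begin{enumerate}
\item \textit{Initialization:} Choose $z_0\in\HH$ and $\theta\in(0,1)$. Take a step
at $z_0$ and set $k=0$.

\item \textit{Interpolation:} Let $\cD_k$ be the set of all outputs obtained so far
with $\eps=0$, and let $\cG_k=\cG(\cD_k)$. With $\sup\emptyset=0$, define
\begin{align*}
\phi_k(z)&=\sup\big\{\|q-(z,0)\|:\ q\in\cG_k\cap\cK(z),\ \pi(q-q_k)\ge-\eps_k\big\},\\
\Omega_k&=\big\{z:\ \phi_k(z)=0\ \text{ or }\
\|z-z_k\|+2\Lambda_{k+1}\phi_k(z)\le\Lambda_kr_k\big\}.
\end{align*}

\item \textit{Trial:} If $\Omega_k=\emptyset$, go to Update. Otherwise take a probe
at a minimizer $u_k$ of $\phi_k$ over $\Omega_k$, and let $r$ be its residual. If
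\begin{equation}\label{accept}
\|u_k-z_k\|+2\Lambda_{k+1}r\le\Lambda_kr_k,
\end{equation}
set $z_{k+1}=u_k$, attach this probe to it, increase $k$ and go to Interpolation.
If not, go to Update.

\item \textit{Update:} Start from $z=z_k$ and its step. Choose a symmetric positive
definite $S$ and $\tau\in[1-\theta,1+\theta]$, replace $z$ by
\begin{equation}\label{update}
z^+=z-\tau\,\frac{\ip{v}{z-y}-\eps}{\|v\|_S^2}\,Sv,
\end{equation}
and take a step at the new point. Repeat until the residual is at most $r_k/8$. Let
$z_{k+1}$ be the last point, with its step attached. Increase $k$ and go to
Interpolation.
\end{enumerate}
\end{algorithm}

By Lemma~\ref{lem:step}, a returned pair solves \eqref{linkage}. The function
$\phi_k$ is lower semicontinuous, because $q\in\cK(z)$ is an open condition on $z$.
Hence either $\phi_k$ has a zero or $\Omega_k$ is compact, and in both cases $u_k$
exists when $\Omega_k\ne\emptyset$. Applying \eqref{basic} with $a=q-(z,0)$ and
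$b=(z,0)-q_k$, and using $\eps_k\le r_k^2/2$, we obtain
\begin{equation}\label{cap}
\phi_k(z)\le\frac4\gamma\big(\|z-z_k\|+r_k\big).
\end{equation}

Let $S_0,S_1,\dots$ be the metrics used in the successive applications of
\eqref{update}. As in \cite{BLP26}, we assume that, for some
$0<\lambda_l\le\lambda_u$ and $\zeta_i\ge0$,
\begin{equation}\label{metric}
\lambda_lI\preceq S_i\preceq\lambda_uI,\qquad
S_{i+1}\succeq(1+\zeta_i)^{-1}S_i,\qquad \sum_i\zeta_i<\infty .
\end{equation}
We put $\chi=\big(\lambda_u\lambda_l^{-1}\prod_i(1+\zeta_i)\big)^{1/2}$.

\begin{remark}\label{rem:aipda}
If Interpolation and Trial are omitted, Algorithm~\ref{alg:main} contains AIPDA. By
\cite[Theorem~1]{BLP26}, AIPDA updates by \eqref{update}, and its proximal step
produces $v\in(T^\#)^\eps(y)$ such that the vectors $a=c_kv$ and $b=A_k^\#(z-y)$
satisfy
\[
\|a-b\|_{S}^2+2c_k\eps\le\sigma_k^2\big(\|a\|_{S}^2+\|b\|_{S}^2\big),\qquad
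\ip{b-a}{z-y}+c_k\eps\le\sigma_k^2\ip{b}{z-y}.
\]
Under the assumptions of \cite[Corollary~2]{BLP26}, we have $c_k\ge c>0$ and
$\sigma_k\le\bar\sigma<1$, and the operators $A_k^\#=A_kP+A_k^{-1}P^\bot$ are
bounded and uniformly positive definite. The first inequality gives
$(1-\bar\sigma^2)\|a\|_S\le2\|b\|_S$, hence $c_k\|v\|\le\beta\|z-y\|$. The second
gives $c_k(\ip{v}{z-y}-\eps)\ge\alpha\|z-y\|^2$. Here $\alpha,\beta>0$ do not
depend on $k$. Since $r\le(1+\beta/c)\|z-y\|$, condition \eqref{step} holds with a
fixed $\gamma$. If $c_k=1$ and $\eps=0$, the step is also a probe, after decreasing
$\gamma$ if necessary. This is true for any tolerance $\bar\sigma<1$.
\end{remark}

\begin{remark}\label{rem:cost}
The objects $\cG_k$, $\phi_k$ and $\Omega_k$ are given by first-order formulas in
the stored data. Quantifier elimination \cite{BPR06} therefore computes $u_k$ by
finitely many arithmetic operations, comparisons and extractions of real roots of
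polynomials. This computation does not access $T$ and does not use its degree, but
its cost grows very quickly with $n$ and $\ell$.
\end{remark}

The analysis rests on two properties of the model. The first is that it can take
only boundedly many values. Call iteration $k$ \emph{informative} if a probe is
taken at $u_k$, it has $v\neq0$, and its output is not in $\cG_k$.

\begin{lemma}\label{lem:models}
Let $T$ have degree at most $d$, and put $\mu=\binom{2n+d}{d}$ and
$B=d(\mu+1)^{d+1}$. In any run, each $\cG_k$ equals $\cG_\ell(\cD_k)$ for some
$\ell\le d$. There are at most $B$ distinct sets $\cG_k$, and at most $B$
informative iterations.
\end{lemma}

\begin{proof}
Let $f_1,\dots,f_s$ be nonconstant polynomials that determine $G$ and whose degrees
add up to at most $d$, so that $s\le d$. Put $I(q)=\{i:f_i(q)=0\}$. Let
$\cD\subset G$ be finite, and let $q\in\cD$ minimize $|I(q)|$ over $\cD$. We claim
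that $q\in\mon V_d(\cD)$.

Set $g=\prod_{j\notin I(q)}f_j$. If $q'\in\cD$ and $g(q')\ne0$, then
$I(q')\subset I(q)$, and so $I(q')=I(q)$ by minimality. Hence, for each
$i\in I(q)$, the polynomial $f_ig$ vanishes on $\cD$. Its degree is at most $d$, so
it vanishes on $V_d(\cD)$. Take a ball $U$ around $q$ on which the $f_j$ with
$j\notin I(q)$ keep their signs. At every point of $V_d(\cD)\cap U$, all of
$f_1,\dots,f_s$ have the same signs as at $q$. Thus $V_d(\cD)\cap U\subset G$,
which proves the claim.

Apply the claim to the sets in \eqref{layers} with $\ell=d$. By induction,
$|I(q)|\ge j$ for all $q\in\cD^j$. Hence $\cD^{d+1}=\emptyset$, that is,
$\cD\subset\cG_d(\cD)$. Since $\cD_k\subset G$, the first assertion follows.

Now fix $\ell\le d$. Let $\rho_j(\cD)\in\{0,\dots,\mu\}$ be the dimension of the
space of polynomials of degree at most $\ell$ that vanish on $\cD^j$. Suppose that
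$\cD\subset\widetilde\cD$ and $\rho_j(\cD)=\rho_j(\widetilde\cD)$ for
$j=0,\dots,\ell$. If $\cD^j\subset\widetilde\cD^j$, the two spaces of polynomials
are nested and have equal dimension. Then $V_\ell(\cD^j)=V_\ell(\widetilde\cD^j)$,
and so $\cD^{j+1}\subset\widetilde\cD^{j+1}$. By induction,
$\cG_\ell(\cD)=\cG_\ell(\widetilde\cD)$. The sets $\cD_k$ are nested, so
$\cG_\ell(\cD_k)$ takes at most $(\mu+1)^{\ell+1}$ values. Summing over $\ell$
gives at most $B$ models.

Finally, if iteration $k$ is informative, the output of its probe belongs to all
later models but not to $\cG_k$. Distinct informative iterations therefore have
distinct models.
\end{proof}

The model need not be contained in $G$, and it may predict a nonzero residual at a
solution. The second property says that its predictions at any one point occupy
only boundedly many scales.

\begin{lemma}\label{lem:scales}
There is $J=J(n,d,\gamma)\ge1$ such that, for every finite $\cD\subset\HH^2$, every
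$\ell\le d$ and every $z\in\HH$, the set
\[
\big\{\|q-(z,0)\|:\ q\in\cG_\ell(\cD)\cap\cK(z)\big\}
\]
is covered by at most $J$ intervals of the form $[t,2t]$ with $t>0$.
\end{lemma}

\begin{proof}
By summing squares, each $V_\ell(\cD^j)$ is the zero set of one polynomial $g$ of
degree at most $2d$. There are at most $d+1$ layers in \eqref{layers}, so it
suffices to treat one set $X_g=\mon\{g=0\}$. Use orthonormal coordinates and
identify $g$ with its coefficients. By (F1), the set
\[
\big\{(g,z,t,e):\ t>0,\ \|e\|=1,\ \pi(e)<-\tfrac\gamma2,\ (z,0)+te\in X_g\big\}
\]
is semialgebraic, and it depends only on $n$, $d$ and $\gamma$. Let $e(g,z,t)$ be a
selection given by (F2), and let $m=m(n,d,\gamma)$ be given by (F3). For fixed
$(g,z)$, the set to be covered is the domain of $e(t):=e(g,z,t)$. It consists of at
most $m$ points and intervals as in (F3).

Let $(t_1,t_2)$ be one of these intervals. The $C^1$ curve $q(t)=(z,0)+te(t)$ lies
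in $X_g$, so $\pi(q(t')-q(t))\ge0$ for $t'$ close to $t$. Dividing by $(t'-t)^2$
and passing to the limit gives $\pi(e(t)+te'(t))\ge0$. By \eqref{basic} with
$a=e(t)$, $b=te'(t)$ and $\beta=\|b\|$, it follows that $\|e'(t)\|\ge\gamma/(4t)$.
Each of the $2n$ coordinates of $e$ is monotone with values in $[-1,1]$. Therefore
\[
\frac\gamma4\int_{t_1}^{t_2}\frac{dt}{t}\le\int_{t_1}^{t_2}\|e'(t)\|\,dt
\le\sum_{i=1}^{2n}\int_{t_1}^{t_2}|e_i'(t)|\,dt\le4n .
\]
Hence $t_1>0$ and $t_2/t_1\le\exp(16n/\gamma)$. We may take
$J=(d+1)m\lceil16n/(\gamma\ln2)\rceil$.
\end{proof}

Suppose that a probe with $v\ne0$ is taken at $u_k$ and that iteration $k$ is not
informative. Its output $q$ lies in $\cG_k\cap\cK(u_k)$. Since $q\in G$, it also
satisfies $\pi(q-q_k)\ge-\eps_k$. Its residual therefore obeys
\begin{equation}\label{predict}
0<r\le\phi_k(u_k).
\end{equation}
The next lemma turns this into a count. It does not depend on how Update produces
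$z_{k+1}$, and it holds for any nondecreasing sequence $\Lambda_k\ge1$.

\begin{lemma}\label{lem:count}
Let $T$ have degree at most $d$. Suppose that $z_0,\dots,z_K$ and their steps have
been generated without stopping, and that for $k_0\le k<K$ we have
$\Lambda_k\le\Lambda$ and
\begin{equation}\label{nested}
\|z_{k+1}-z_k\|+2\Lambda_{k+1}r_{k+1}\le\Lambda_kr_k .
\end{equation}
Then, with $H=\log_2(32\Lambda/\gamma)$,
\begin{equation}\label{count}
K-k_0\le\sum_{k=k_0}^{K-1}\min\Big\{\log_2\frac{r_k}{r_{k+1}},\,H\Big\}\le4BJH.
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{nested}, $r_{k+1}\le r_k/2$, which gives the first inequality. Summing
\eqref{nested} from $k$ to $K-1$ gives
\begin{equation}\label{inside}
\|z_K-z_k\|\le\Lambda_kr_k-\Lambda_{k+1}r_{k+1}\qquad(k_0\le k<K).
\end{equation}
We claim that every noninformative $k$ in this range satisfies
\begin{equation}\label{window}
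r_{k+1}/2\le\phi_k(z_K)\le8\Lambda r_k/\gamma .
\end{equation}
The upper bound follows from \eqref{cap} and \eqref{inside}. Suppose that the lower
bound fails. Then $z_K\in\Omega_k$ by \eqref{inside}, so a probe is taken, and
\eqref{predict} gives
\[
0<r\le\phi_k(u_k)\le\phi_k(z_K)<r_{k+1}/2 .
\]
As $\phi_k(u_k)>0$, the point $u_k$ satisfies the inequality in the definition of
$\Omega_k$. Thus \eqref{accept} holds and $r_{k+1}=r$, a contradiction.

By Lemmas~\ref{lem:models} and~\ref{lem:scales}, the positive values among the
numbers $\phi_k(z_K)$ are covered by at most $BJ$ closed intervals $[t,2t]$. Fix
one of them, and consider the noninformative $k\in[k_0,K)$ with
$\phi_k(z_K)\in[t,2t]$. If there are any, let $k'$ be the first and $k''$ the last.
By \eqref{window}, $r_{k'+1}\le4t$ and $r_{k''}\ge\gamma t/(8\Lambda)$. The indices
strictly between $k'$ and $k''$, if any, thus contribute at most
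$\log_2(r_{k'+1}/r_{k''})\le H$ to the sum in \eqref{count}. The two end indices
contribute at most $2H$. The informative iterations contribute at most $BH$ in
total. The sum is therefore at most $3BJH+BH\le4BJH$.
\end{proof}

We can now state the main result. By the \emph{path} of the algorithm we mean the
sequence formed by the iterates $z_k$ and the intermediate points of Update, in the
order in which they occur.

\begin{theorem}\label{thm:main}
Let $T$ be maximally monotone, let $Z\ne\emptyset$, and assume \eqref{metric}. The
following statements hold for every run of Algorithm~\ref{alg:main}.
\begin{enumerate}
\item Either the algorithm stops at a solution of \eqref{linkage}, or its path
converges to some $z^*\in Z$. In the second case, if $\gph T$ and
$\cS\times\cS^\bot$ are subtransversal at $(Pz^*,P^\bot z^*)$, the convergence is
R-linear in the number of steps.
\item If $T$ is semialgebraic, the algorithm stops at a solution of \eqref{linkage}
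after finitely many steps.
\item Let $T$ have degree at most $d$. Suppose that, for some $\bar z\in Z$, the
error bound \eqref{eb} holds with constant $L$ on the closed ball with center
$\bar z$ and radius $5\chi\|z_0-\bar z\|/\gamma$. Then the total number of steps,
probes included, is at most $C_1L^3$, where $C_1$ depends only on $n$, $d$,
$\gamma$, $\theta$ and $\chi$.
\end{enumerate}
\end{theorem}

\begin{proof}
Define norms by $|u|_i^2=\lambda_u\prod_{j\ge i}(1+\zeta_j)\,\ip{S_i^{-1}u}{u}$. By
\eqref{metric},
\[
\|u\|\le|u|_{i+1}\le|u|_i\le\chi\|u\|.
\]
Consider an application of \eqref{update} with $S=S_i$. Put $h=\ip{v}{z-y}-\eps$
and let $\bar z\in Z$. Expanding the square and using \eqref{cut}, we get
\[
\|z^+-\bar z\|^2_{S_i^{-1}}\le\|z-\bar z\|^2_{S_i^{-1}}
-\tau(2-\tau)\frac{h^2}{\|v\|_{S_i}^2}.
\]
Since $h\ge\gamma r\|v\|$, it follows that
\begin{equation}\label{fejer}
|z^+-\bar z|_{i+1}^2\le|z-\bar z|_i^2-(1-\theta^2)\gamma^2r^2 .
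\end{equation}
Put $\delta_k=\dist(z_k,Z)$, and apply \eqref{fejer} with the solution nearest to
$z_k$. All the points of the Update phase of iteration $k$ then lie within
$2\chi\delta_k$ of $z_k$. Each update in this phase starts from a residual larger
than $r_k/8$, so the number of updates is at most
\begin{equation}\label{phase}
\frac{64\chi^2\delta_k^2}{(1-\theta^2)\gamma^2r_k^2}.
\end{equation}
In particular, every iteration is finite.

We always have $r_{k+1}\le r_k/2$, so $\sum_k\Lambda_kr_k\le4r_0$. Let $i(k)$ be
the number of updates made before iteration $k$. For any $\bar z\in Z$,
\eqref{accept} and \eqref{fejer} give
\begin{equation}\label{quasi}
|z_{k+1}-\bar z|_{i(k+1)}\le|z_k-\bar z|_{i(k)}+\chi\Lambda_kr_k .
\end{equation}
Unless the algorithm stops at once, $\gamma r_0\le\|z_0-\bar z\|$ by \eqref{cut}.
Hence
\begin{equation}\label{ball}
\|z_k-\bar z\|\le\chi\big(\|z_0-\bar z\|+4r_0\big)\le5\chi\|z_0-\bar z\|/\gamma .
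\end{equation}

\emph{Statement 1.} Suppose that the run is infinite. The sequence $\{z_k\}$ is
bounded and $r_k\to0$. By Lemma~\ref{lem:step} and the closedness of $G$, it has a
cluster point $z^*\in Z$. By \eqref{quasi}, $|z_k-z^*|_{i(k)}$ converges, and its
limit must be zero. Thus $z_k\to z^*$ and $\delta_k\to0$, so the whole path
converges to $z^*$.

Under subtransversality, \eqref{eb} and Lemma~\ref{lem:step} give
$\delta_k\le2Lr_k$ for large $k$. By \eqref{phase}, the number of steps per
iteration is then bounded. The path points of iteration $k$, including $z_{k+1}$,
are within $\max\{\Lambda_k,4\chi L\}\,r_k$ of $z_k$. They are therefore within
$O(k2^{-k})$ of $z^*$, which gives the R-linear rate.

\emph{Statement 2.} Suppose that the run is infinite, with limit $z^*$. By
Lemma~\ref{lem:models}, only finitely many models occur. Lemma~\ref{lem:scales}
with $z=z^*$ then gives $t_0>0$ such that, for every $k$, either $\phi_k(z^*)=0$ or
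$\phi_k(z^*)\ge t_0$. On the other hand, $\phi_k(z^*)\to0$ by \eqref{cap}. So for
all large $k$ we have $\phi_k(z^*)=0$. Consequently $z^*\in\Omega_k$, a probe is
taken, and $\phi_k(u_k)=0$. By \eqref{predict}, all these iterations are
informative. This contradicts Lemma~\ref{lem:models}.

\emph{Statement 3.} By \eqref{ball}, $\delta_k\le2Lr_k$ for all $k$. Put
$k_0=\lceil8\chi L\rceil$. If $k\ge k_0$ and $z_{k+1}$ is produced by Update, then
\[
\|z_{k+1}-z_k\|\le4\chi Lr_k\le\tfrac12\Lambda_kr_k,\qquad
2\Lambda_{k+1}r_{k+1}\le\tfrac14\Lambda_{k+1}r_k\le\tfrac12\Lambda_kr_k .
\]
Together with \eqref{accept}, this gives \eqref{nested} for all $k\ge k_0$. Suppose
that $z_K$ and its step are generated without stopping, with $K>k_0$.
Lemma~\ref{lem:count} with $\Lambda=K$ yields
\[
K-k_0\le4BJ\log_2(32K/\gamma)\le K/2+C',
\]
where $C'$ depends only on $n$, $d$ and $\gamma$. Thus $K\le2k_0+2C'$. By
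\eqref{phase}, each iteration, complete or not, uses at most
$1+256\chi^2L^2/((1-\theta^2)\gamma^2)$ steps. The bound follows.
\end{proof}

\begin{remark}
The proof of statement 1 does not use the choice of the trial points, so by
Remark~\ref{rem:aipda} it applies to AIPDA itself. It gives R-linear convergence
without the conditions (a)--(c) of \cite[Corollary~2]{BLP26}. We do not revisit the
Q-linear and superlinear assertions in (b).

Statement 3 applies to all starting points near a solution at which
subtransversality holds. For polyhedral $T$ it applies to every starting point,
with one constant $L$ for each bounded set of starting points. Apart from $L$, the
bound does not depend on the coefficients of $T$, which may be arbitrary real
numbers. In this it differs from termination by rounding, which depends on the bit
size of rational data.
\end{remark}

The dependence on $L$ becomes logarithmic if the updates \eqref{update} are
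replaced by the classical center-of-gravity method (see \cite{NY83}).

\begin{theorem}\label{thm:log}
Let $T$ have degree at most $d$, and let \eqref{eb} hold on $\HH$ with a known
constant $L$. A variant of Algorithm~\ref{alg:main} finds a solution of
\eqref{linkage}, from any starting point, in at most $C_2\log_2(2L)$ steps, where
$C_2$ depends only on $n$, $d$ and $\gamma$.
\end{theorem}

\begin{proof}
Take $\Lambda_k\equiv\Lambda=8L$, and replace Update by the following procedure.
Start with the closed ball $E$ of center $z_k$ and radius $3Lr_k$. Take a step at
the centroid $z$ of $E$. If its residual is at most $r_k/\Lambda$, set $z_{k+1}=z$.
Otherwise replace $E$ by $E\cap\{u:\ip{v}{u-z}\le0\}$ and repeat.

Since $\dist(z_k,Z)\le2Lr_k$, the initial set contains the ball of radius
$\gamma r_k/\Lambda$ around the solution nearest to $z_k$. By \eqref{cut}, so do
all the later sets. By Gr\"unbaum's theorem \cite{Gru60}, a cut through the
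centroid of a convex body retains at most a fraction $1-1/e$ of its volume. The
procedure therefore uses $O(n\log(3L\Lambda/\gamma))$ steps.

As $3L+2\le\Lambda$, inequality \eqref{nested} holds for every $k$. An iteration
with an accepted trial point uses one step and at least halves the residual. Any
other complete iteration uses $O(n\log(\Lambda/\gamma))$ steps and divides the
residual by at least $\Lambda$. In both cases the cost is at most a constant,
depending on $n$ and $\gamma$, times the corresponding term of the sum in
\eqref{count}. Lemma~\ref{lem:count} with $k_0=0$ thus bounds the total cost of the
complete iterations by a multiple of $BJH$. The initial step and the last,
incomplete iteration add $O(n\log(\Lambda/\gamma))$ steps.
\end{proof}

\section{FAPHA: progressive hedging for stochastic variational
inequalities}\label{sec:svi}

Consider a multistage problem with a finite set $\Xi$ of scenarios, having
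probabilities $p(\xi)>0$. Let $\HH$ be the space of mappings $x:\Xi\to\R^m$, so
that $n=m|\Xi|$. Its inner product is $\ip{x}{w}=\sum_\xi p(\xi)(x(\xi),w(\xi))$,
where $(\cdot,\cdot)$ is the Euclidean one. Let $\cS$ be the subspace of
nonanticipative decisions. The stochastic variational inequality in extensive form
\cite{RS19,BLP26} is problem \eqref{linkage} with
\begin{equation}\label{svi}
w\in T(x)\iff w(\xi)\in F(x(\xi),\xi)+N_{C(\xi)}(x(\xi))\quad\text{for all }\xi\in\Xi.
\end{equation}
Here each $F(\cdot,\xi)$ is continuous and monotone, and each $C(\xi)$ is nonempty,
closed and convex.

Condition \eqref{probe} holds as soon as it holds in each scenario, so probes can
be computed and tested in parallel. If the mappings $F(\cdot,\xi)$ have a Lipschitz
constant smaller than $\lambda$, one may take
\begin{align*}
\hat x(\xi)&=\proj_{C(\xi)}\big(x(\xi)-\lambda^{-1}(F(x(\xi),\xi)-w(\xi))\big),\\
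\hat w(\xi)&=w(\xi)+\lambda(x(\xi)-\hat x(\xi))+F(\hat x(\xi),\xi)-F(x(\xi),\xi),
\end{align*}
which satisfies \eqref{relerr} with $A=\lambda I$. By Theorem~\ref{thm:main},
finitely many rounds of scenario subproblems solve the problem exactly whenever the
mappings $F(\cdot,\xi)$ and the sets $C(\xi)$ are semialgebraic.

Suppose now that $F(x,\xi)=M_\xi x+b_\xi$ and that each $C(\xi)$ is polyhedral, as
in the market models of \cite{BLP26}. The formulas above then solve \eqref{sub}
with the nonsymmetric blocks $\lambda I-M_\xi$. The structural restrictions on
$M_\xi$ in \cite[Remark~3]{BLP26} are not needed. In this case one quadratic
equation per scenario can replace the model. Given a probe $(\hat x^j,\hat w^j)$,
define, for $z=x+w$ with $x\in\cS$ and $w\in\cS^\bot$,
\[
\psi_j^\xi(z)=\Big(\hat x^j(\xi)-x(\xi),\
\hat w^j(\xi)-w(\xi)-M_\xi\big(\hat x^j(\xi)-x(\xi)\big)\Big),\qquad
\psi_j=\sum_{\xi\in\Xi}p(\xi)\psi_j^\xi .
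\]
The quadratic part of $\psi_j^\xi$ does not depend on $j$, so
$\psi_j^\xi-\psi_0^\xi$ is affine. Since $\ip{x}{w}=0$, the quadratic part of
$\psi_j$ is $-\sum_\xi p(\xi)(x(\xi),M_\xi x(\xi))$, so $\psi_j$ is concave. This
leads to the \emph{Finite Asymmetric Progressive Hedging Algorithm}. Its cycle of
accumulated equations is patterned on the bundle step of \cite{CD22}, but it uses
no derivatives of the projections.

\begin{algorithm}[FAPHA]\label{alg:ph}
Proceed as in Algorithm~\ref{alg:main}, with Interpolation and Trial replaced by
the following cycle. Put $u^0=z_k$. For $j=0,\dots,n+1$:
\begin{enumerate}
\item \textit{Scenario step:} Take a probe $(\hat x^j,\hat w^j)$ at $u^j$.
\item \textit{Coordination:} Let
$E_j=\{z:\psi_i^\xi(z)=\psi_0^\xi(z)\text{ for all } i\le j,\ \xi\in\Xi\}$. If
$E_j\cap\{\psi_0\ge0\}$ is empty, leave the cycle. Otherwise let $u^{j+1}$ be the
projection of $u^0$ onto this closed convex set.
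\end{enumerate}
After the cycle, go to Update.
\end{algorithm}

Coordination is a least-distance problem with linear equations and a single convex
quadratic inequality. The sets $C(\xi)$ do not appear in it.

\begin{theorem}\label{thm:ph}
Let $T$ be given by \eqref{svi}, with affine mappings $F(\cdot,\xi)$ and polyhedral
sets $C(\xi)$. Every $z^*\in Z$ has a neighborhood such that a cycle started there
stops at a solution within $n+2$ probes. Consequently, under \eqref{metric},
Algorithm~\ref{alg:ph} stops after finitely many steps from any starting point.
\end{theorem}

\begin{proof}
Let $C=\{x:(a_i,x)\le\beta_i\text{ for all }i\}$ be a polyhedron. The graph of
$N_C$ is the union of finitely many closed sets $C_I\times N_I$. Here $C_I$ is the
part of $C$ where the constraints in $I$ are active, and $N_I$ is the convex cone
generated by the $a_i$ with $i\in I$. Any two points $(x,\nu)$ and $(x',\nu')$ of
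the same set satisfy $(x-x',\nu-\nu')=0$. A small ball around a point of $\gph N_C$
meets only those sets that contain the point.

Apply this in each scenario, with $\nu=w(\xi)-F(x(\xi),\xi)$. We obtain $\rho>0$
such that $\psi_j^\xi(z^*)=0$ for all $\xi$ whenever $(\hat x^j,\hat w^j)$ is
within $\rho$ of $(Pz^*,P^\bot z^*)$.

Let $\|u^0-z^*\|\le\rho/(1+1/\gamma)$, and suppose that no probe of the cycle has
$v=0$. Assume that $\|u^j-z^*\|\le\|u^0-z^*\|$. By \eqref{cut}, the residual of the
probe at $u^j$ is at most $\|u^j-z^*\|/\gamma$. Thus $(\hat x^j,\hat w^j)$ is
within $\rho$ of $(Pz^*,P^\bot z^*)$, and $\psi_j^\xi(z^*)=0$ for all $\xi$. By
induction, and because projections are nonexpansive, we have
$z^*\in E_j\cap\{\psi_0\ge0\}$ and $\|u^{j+1}-z^*\|\le\|u^0-z^*\|$ for every $j$.
In particular, the cycle is completed.

For $j\ge1$, condition \eqref{probe} and the monotonicity of the matrices $M_\xi$
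give $\psi_j(u^j)<0\le\psi_0(u^j)$. Hence $u^j\in E_{j-1}\setminus E_j$. The
nonempty affine subspaces $E_0\supset\dots\supset E_{n+1}$ therefore have strictly
decreasing dimensions, which is impossible in dimension $n$.

Finally, if the algorithm did not stop, the proof of statement 1 of
Theorem~\ref{thm:main} would give $z_k\to z^*\in Z$. Some cycle would then start in
the neighborhood of $z^*$ just constructed, a contradiction.
\end{proof}

Theorem~\ref{thm:ph} does not require strict complementarity, uniqueness of the
solution, or that the active constraints settle down.

\section{Lower bounds: two scalar examples}\label{sec:limits}

Take $\HH=\cS=\R$, and let every step be the exact solution of \eqref{sub} with
$A=I$. Thus a step at $z$ returns the point $(y,v)\in\gph T$ with $y+v=z$, and it
is a probe for every $\gamma\le\frac12$. By a \emph{method} we mean any
deterministic rule that chooses each point, and the final answer, from the previous
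outputs. Both arguments below are of the usual adversary type \cite{NY83}. The
first shows that the order in Theorem~\ref{thm:log} is optimal.

\begin{proposition}\label{prop:log}
Let $L>1$. Any method that finds the zero of every maximally monotone $T$ of degree
at most $3$ satisfying \eqref{eb} on $\R$ with constant $L$ needs at least
$\log_2(L+1)$ steps on some such $T$.
\end{proposition}

\begin{proof}
Put $\lambda=L-1$. For $|a|<\lambda$, let
$T_a(y)=y/\lambda+\partial|\cdot-a|(y)$. Its graph is determined by the signs of
$y-a$ and $v-y/\lambda\pm1$, and its only zero is $a$. Strong monotonicity gives
$|y-a|\le\lambda|v|$ on the graph. Hence $|z-a|\le|z-y|+\lambda|v|$, and \eqref{eb}
holds with constant $L$.

Put $b=a(1+1/\lambda)$, which ranges over $(-L,L)$. The output at $z$ is the same
for all $b<z-1$, and it is the same for all $b>z+1$. Suppose that the values of $b$
consistent with the outputs so far include an open interval of length $l>2$. Then
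one of these two outputs is consistent with an open subinterval of length at least
$l/2-1$. After $j$ steps, this leaves an interval of length at least
$(2L+2)2^{-j}-2$. As long as $2^j<L+1$, this length is positive and the zero is not
determined.
\end{proof}

The second example shows that semialgebraicity cannot be replaced by analyticity,
even for well-conditioned problems.

\begin{proposition}\label{prop:analytic}
For every method there is a real-analytic $T:\R\to\R$ with $\frac13\le T'\le3$
whose zero the method does not find in finitely many steps.
\end{proposition}

\begin{proof}
We regard the final answer as one more point at which a step is taken. Let
$Q:\R\to\R$ be analytic with $|Q'|\le\frac12$. The points
$\frac12(u+Q(u),\,u-Q(u))$, $u\in\R$, form the graph of an analytic function $T$
with $\frac13\le T'\le3$. A step at $u$ reveals exactly $Q(u)$, and $T(u)=0$ if and
only if $Q(u)=u$.

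Put $Q_0=0$. Suppose that $Q_{j-1}(u_i)\ne u_i$ at the first $j-1$ points $u_i$ of
the method, and let $u_j$ be the next point it chooses when run on $Q_{j-1}$. Define
\[
Q_j(u)=Q_{j-1}(u)+\eta_je^{-u^2}\prod_{i<j}(u-u_i).
\]
If $Q_{j-1}(u_j)\ne u_j$, take $\eta_j=0$. Otherwise $u_j$ differs from the earlier
points, and we take a real $\eta_j\ne0$ so small that the added term has modulus at
most $2^{-j-1}$ on the strip $|\operatorname{Im}u|\le1$. In both cases
$Q_j(u_j)\neq u_j$, and the values at the earlier points are unchanged.

The limit $Q$ is holomorphic inside the strip and bounded by $\frac12$. Cauchy's
estimate gives $|Q'|\le\frac12$ on $\R$. When run on $Q$, the method chooses the
same points $u_j$, and none of them is a fixed point of $Q$.
\end{proof}

\section{Conclusions}\label{sec:conclusions}

For semialgebraic maximally monotone operators, finitely many proximal steps of the
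kind used in \cite{BLP26} suffice to compute an exact solution of the linkage
problem. This holds with nonsymmetric metrics, a fixed relative tolerance and no
regularity assumption, and the steps keep the scenario decomposition. Under a
global error bound with constant $L$, the number of steps can be made logarithmic
in $L$, and this order cannot be improved.

Two questions remain open. Without an error bound, we do not know whether the number
of steps for a fixed operator and starting point can be bounded independently of
the errors. We also do not know which classes, beyond the affine problems of
Section~\ref{sec:svi}, admit an inexpensive rule for the trial points.

\end{document}
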